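\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Improved Bounds and Algorithms for Decentralized\\ Stochastic $k$-Server Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stochastic $k$-server problem, $k$ servers travel in a finite metric space to serve IID requests with a known distribution. A decentralized policy assigns each location to one server in advance. Cogill and Lall showed that the policy built from an optimal $k$-median solution has at most twice the average cost of an optimal state-feedback policy. We show that the worst-case ratio of the best decentralized policy lies between $2-8(0.98)^k$ and $2-(70k)^{-4k-8}$. Thus the ratio is below two for every $k$, but no constant below two holds for all $k$.

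We also give two randomized algorithms for computing decentralized policies. For fixed $\eps>0$, the first runs in expected polynomial time and has expected ratio at most $2+2\ln 2+\eps<3.387+\eps$. The best guarantee previously available through $k$-median algorithms is $2+4/e+\eps>3.471$. The second has expected ratio at most $2+\eps$ and expected running time $O(1/\eps)^k$ times a polynomial.
\end{abstract}

\section{Introduction}

A team of vehicles that responds to tasks as they appear must decide which vehicle takes each task. One answer is to give every vehicle a fixed territory, so that no vehicle needs to know where the others are. This raises two questions: how much travel is wasted by working in territories, and how can good territories be found?

The $k$-server problem \cite{MMS} is the standard model for such dispatching. Most work on it compares an online algorithm with a schedule that knows all requests in advance. For arbitrary requests, the best deterministic ratio was recently shown to be $k$ \cite{CKZ}. For IID requests with a known distribution it is $\Theta(\log k)$ \cite{KLNP,Christou}. One can instead compare with the best online policy. Dehghani et al.\ \cite{Dehghani} do so for independent requests whose distribution changes over time.

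For IID requests, Cogill and Lall \cite{CL} proved that the territories given by an optimal $k$-median solution cost at most twice as much as the best online policy. We know of no later improvement of this factor. Finding that solution is NP-hard, and a $\rho$-approximate solution gives the factor $2\rho$. The polynomial-time value of $\rho$ has recently fallen to $2+\eps$ \cite{CGLSS}, to $1.95$ \cite{Buhai}, and, in a preprint of OpenAI \cite{OpenAI}, to $1+2/e+\eps$. The last of these gives territories within a factor $2+4/e+\eps$ of optimal. If the running time may be a function of $k$ times a polynomial, the algorithm of Anand and Lee \cite{AL} has $\rho=1.546$ and gives the factor $3.092$.

In this paper we improve both the bound of \cite{CL} and these computational guarantees. All results are for finite metric spaces and IID requests with a known distribution.
\begin{itemize}
\item Some decentralized policy is always within a factor $2-(70k)^{-4k-8}$ of optimal (Theorem~\ref{thm:upper}). This is an existence result, and the gain is very small. It has to be, since on some instances no decentralized policy does better than $2-8(0.98)^k$ (Theorem~\ref{thm:lower}).
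\item For fixed $\eps>0$, a randomized polynomial-time algorithm attains the factor $2+2\ln2+\eps$ in expectation (Theorem~\ref{thm:poly}).
\item A randomized algorithm with expected running time $O(1/\eps)^k$ times a polynomial attains $2+\eps$ in expectation (Theorem~\ref{thm:fpt}). By Theorem~\ref{thm:lower}, the constant $2$ cannot be lowered.
\end{itemize}
The lower bound on the optimal cost in \cite{CL} uses only the fact that there are $k$ server positions at any time. We also use the fact that a server stays where it was last called. In steady state, the point from which a server departs therefore has the same distribution as a request. Our algorithms are compared with the optimal policy directly, and we claim no new approximation ratio for $k$-median itself.

\section{Problem formulation}

Let $\cS$ be a finite set with metric $d$ and diameter $\diam$, and let $p$ be a probability mass function on $\cS$. The servers occupy a \emph{configuration} $x=(x_1,\dots,x_k)\in\cS^k$. In each period a request $s$ is drawn from $p$, independently of the past. A state-feedback policy $\mu$ selects a server $i=\mu(x,s)$, which moves to $s$ at cost $d(x_i,s)$. We write $J(\mu)$ for the long-run expected cost per period.

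This is a finite Markov decision process, so some state-feedback policy $\mu_*$ is optimal among all policies, including history-dependent ones \cite{Puterman}. Its cost $J_*$ does not depend on the initial configuration, because a run from another configuration can be imitated at a total extra cost of at most $k\diam$. We may therefore delete all points with $p(s)=0$. We also assume $|\cS|>k$, since otherwise each point can have its own server.

As in \cite{CL}, a \emph{decentralized policy} $\mu_d$ is a partition $\cS_1,\dots,\cS_k$ of $\cS$, with server $i$ serving the requests in $\cS_i$. Server $i$ then sees IID requests from $p(\cdot\mid\cS_i)$ at rate $p(\cS_i)$, so
\begin{equation}\label{eq:part}
J(\mu_d)=\sum_i\frac1{p(\cS_i)}\sum_{s,s'\in\cS_i}p(s)p(s')\,d(s,s').
\end{equation}
Empty parts are omitted from such sums. For nonempty $B\subseteq\cS$ put
\[
F(B)=\sum_s p(s)\,d(s,B),\qquad M_n=\min_{1\le|B|\le n}F(B),\qquad M_0=\infty .
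\]

\begin{lem}[Cogill and Lall \cite{CL}]\label{lem:CL}
We have $0<M_k\le J_*$. If $1\le |B|\le k$, then partitioning $\cS$ by the nearest point of $B$ gives a decentralized policy of cost at most $2F(B)$.
\end{lem}

\begin{proof}
In every configuration the next request has expected cost at least $M_k$, which is positive because $|\cS|>k$. The second claim follows from \eqref{eq:part} and the triangle inequality.
\end{proof}

The \emph{cells} of a configuration $x$ are the sets $A_i(x)=\{s:\mu_*(x,s)=i\}$. The expected cost of the next request is
\[
c(x)=\sum_i\sum_{s\in A_i(x)}p(s)\,d(x_i,s).
\]
Let $X$ be a random configuration whose law is the Ces\`aro limit of the laws of the configurations under $\mu_*$. This law is stationary, and $\E c(X)=J_*$. A \emph{steady-state move} is a pair $(U,s)$, where $s$ is a request independent of $X$ and $U$ is the position of the server that $\mu_*$ sends to it. For any $\phi:\cS\to\mathbb R$, the move leaves the expectation of $\sum_i\phi(X_i)$ unchanged. Hence
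\begin{equation}\label{eq:balance}
\E\,\phi(U)=\E\,\phi(s).
\end{equation}

\section{Main result}

The following two theorems locate the worst-case ratio of the best decentralized policy.

\begin{thm}\label{thm:upper}
Every instance with $k$ servers has a decentralized policy $\mu_d$ with
\[
J(\mu_d)\le\bigl(2-(70k)^{-4k-8}\bigr)J_* .
\]
\end{thm}

\begin{thm}\label{thm:lower}
For every $k$ there is an instance on which every decentralized policy $\mu_d$ has
\[
J(\mu_d)\ge\bigl(2-8(0.98)^k\bigr)J_* .
\]
\end{thm}

The factor two can be nearly attained only if the triangle inequality is nearly tight between a server and typical pairs of points in its cell. We will find a set on which this cannot always hold. The following lemma forces the optimal policy to make moves that violate it.

\begin{lem}\label{lem:forced}
Let $V,I\subseteq\cS$ be disjoint, with $V\neq\emptyset$, and put $\beta=p(V)/p(\cS\setminus I)$. A steady-state move starts in $V$ and ends in $V\cup I$ with probability at least $p(V)\beta^k/k$.
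\end{lem}

\begin{proof}
Run $\mu_*$ from $X$ and consider the subsequence of requests outside $I$. A \emph{block} is a run of $k+1$ consecutive terms of this subsequence, all lying in $V$. Blocks may overlap, and they begin at rate $p(V)\beta^k$ per period.

Some server serves two requests of each block. Its first move after the earlier one starts in $V$. That move occurs after the first request of the block and no later than the last, so it ends in $V\cup I$. A given move can be counted in this way for at most $k$ blocks. The lemma follows by comparing long-run rates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\theta=(70k)^{-2}$ and $\delta=\theta^{2k+4}$, and scale $d$ so that $J_*=1$. Suppose that every decentralized policy costs more than $2-\delta$. Writing $A_i=A_i(x)$, define
\[
\Delta(x)=\sum_i\frac1{p(A_i)}\sum_{s,s'\in A_i}p(s)p(s')\bigl[d(x_i,s)+d(x_i,s')-d(s,s')\bigr].
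\]
We call the bracket the \emph{defect} of the pair $s,s'$. It is nonnegative. By \eqref{eq:part}, the partition into the cells of $x$ costs $2c(x)-\Delta(x)$. By Lemma~\ref{lem:CL}, $F(B)>1-\delta/2$ whenever $|B|\le k$. Identifying $x$ with its set of positions, we obtain
\begin{equation}\label{eq:tight}
\E\Delta(X)<\delta,\qquad c(x)\ge F(x)>1-\delta/2\quad\text{for all }x.
\end{equation}

\emph{Step 1: moves of medium length.} Call $x$ \emph{good} if $c(x)\le2$. A move of length $\ell$ by server $i$ from a good configuration is \emph{long} if $\ell>16/p(A_i)$, \emph{short} if $\ell<1/(8kp(A_i))$, and \emph{medium} otherwise. Consider the $1$-Lipschitz function
\[
\phi(s)=\max\{d(s,B):1\le|B|\le k,\ F(B)\le2\}.
\]
If $x$ is good, then $\phi(s)\ge d(s,x)$ for all $s$. Also $\phi(x_i)\le4/p(A_i)$, because $p(A_i)\,d(x_i,B)\le c(x)+F(B)$. A long move to $s$ therefore satisfies
\[
\phi(s)-\phi(x_i)\ge\tfrac34\ell-\bigl(\ell-d(s,x)\bigr).
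\]
Every other move satisfies $\phi(s)-\phi(x_i)\ge-\ell$. The quantity $\ell-d(s,X)$ is nonnegative and has expectation less than $\delta/2$, by \eqref{eq:tight}. If long moves contribute $J_{\rm long}$ to $J_*$, then \eqref{eq:balance} gives $\frac34J_{\rm long}-\frac\delta2-(1-J_{\rm long})\le0$. Hence $J_{\rm long}\le\frac47+\frac27\delta$.

Short moves contribute at most $1/8$. Configurations that are not good contribute at most $2\E[c(X)-1+\delta/2]=\delta$. Good configurations with $\Delta>16\delta$ have probability at most $1/16$, so they contribute at most $1/8$. What remains is at least $\frac5{28}-\frac97\delta\ge\frac18$. Thus there are a configuration $\bar x$ with $\Delta(\bar x)\le16\delta$ and a server $i$ whose medium moves contribute at least $1/(8k)$ to $c(\bar x)$.

Put $m=p(A_i(\bar x))$. The medium lengths are covered by at most $1+\log_{1.1}(128k)\le64k$ intervals $[r,1.1r)$ with $r\le16/m$. For one of them, the set
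\[
W=\{s\in A_i(\bar x):r\le d(\bar x_i,s)<1.1r\}
\]
satisfies $1.1\,r\,p(W)\ge1/(512k^2)$. Fix this $r$ and use the scaled measure $w=r\,p$. Then $w(W)\ge8\theta$, and all distances within $W$ are less than $2.2r$.

\emph{Step 2: a well-spread set.} Call two points of $W$ \emph{close} if their distance is less than $1.5r$. A close pair has defect at least $r/2$ in $\bar x$. Consequently
\begin{equation}\label{eq:close}
\sum_{s,s'\text{ close}}w(s)w(s')\le r^2\cdot\frac{2m}{r}\cdot16\delta\le512\delta\le\xi^2,
\qquad\text{where }\xi=23\,\theta^{k+2}.
\end{equation}
Choose $C$ with $|C|\le k$ and $F(C)\le1$, and let $I=\{s:d(s,C)\le r/4\}$. Markov's inequality gives $w(\cS\setminus I)\le4$.

Delete from $W$ the points at distance less than $3r/4$ from $C$. Those near any one point of $C$ are pairwise close, so by \eqref{eq:close} this deletes $w$-measure at most $k\xi$. Also delete each point whose set of close points has $w$-measure greater than $\xi$. By \eqref{eq:close}, this deletes measure at most $\xi$. The remaining set $V$ is disjoint from $I$, and
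\[
w(V)\ge8\theta-(k+1)\xi\ge4\theta,\qquad \beta=\frac{w(V)}{w(\cS\setminus I)}\ge\theta .
\]

\emph{Step 3: forced defects.} Let $x$ be any configuration. If $x_i\notin V$, put $a_i(x)=0$. If $x_i\in V$, put
\[
V_i=\{s\in V:d(x_i,s)\ge1.5r\},\qquad a_i(x)=w\bigl(A_i(x)\cap(I\cup V_i)\bigr).
\]
In the second case, split $I\cup V_i$ into at most $k+1$ classes: the set $V_i$, and the points of $I$ grouped by their nearest point of $C$. Two points in the same class have defect at least $r/2$ relative to $x_i$. In $V_i$ the defect is at least $3r-2.2r$, and in the other classes it is at least $r/2+r/2-r/2$.

Since $w(A_i(x))\le a_i(x)+4$, the Cauchy--Schwarz inequality gives
\[
\Delta(x)\ge\frac1{2(k+1)}\sum_i g(a_i(x)),\qquad g(a)=\frac{a^2}{a+4}.
\]
The function $g$ is convex and increasing on $[0,\infty)$. Hence $\E\Delta(X)\ge g(\bar a)/4$, where $\bar a=\frac1k\E\sum_ia_i(X)$.

For $x_i\in V$ we have $w(V\setminus V_i)\le\xi$. So a steady-state move goes from $V$ to $V\cup I$ with probability at most $k(\bar a+\xi)/r$. Lemma~\ref{lem:forced} now gives
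\[
\bar a\ge\frac{4\theta^{k+1}}{k^2}-\xi=(19600-23)\,\theta^{k+2}\ge5\theta^{k+2}.
\]
Therefore $\E\Delta(X)\ge25\,\theta^{2k+4}/20>\delta$, which contradicts \eqref{eq:tight}.
\end{proof}

For the lower bound we use a space in which every large set has average distance about $2$, while an adaptive policy can almost always find a server at distance $1$. That policy is analyzed with an exponential potential, as is usual for two-choice load balancing \cite{PTW}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cS=\mathbb Z_5\times\{1,\dots,N\}$ with $p$ uniform, and call the first coordinate of a point its \emph{type}. Each pair of points with consecutive types receives distance $1$ or $3$, independently and with equal probability. All other pairs of distinct points have distance $2$. This is a metric, because two points with consecutive types cannot both be at distance $1$ from a third.

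Fix $k$ and let $N\to\infty$. By Hoeffding's inequality and a union bound, the following hold with probability tending to one.
\begin{itemize}
\item[(a)] For all sets $Y$ of type $i$ and $Y'$ of type $i+1$, we have $\bigl|\sum_{s\in Y,\,s'\in Y'}(d(s,s')-2)\bigr|\le2N^{3/2}$.
\item[(b)] Given $n\le k$ distinct points of one type and a neighboring type, the fraction of points of that neighboring type at distance $3$ from all $n$ of them is at most $2^{-n}+N^{-1/4}$.
\end{itemize}
Fix such a metric. By (a), a part with $t$ points contributes at least $(2t-2-20N^{3/2}/t)/(5N)$ to \eqref{eq:part}. Use this bound when $t\ge N^{3/4}$, and the bound $0$ otherwise. Every decentralized policy then costs at least $2-o(1)$.

Now start the servers at distinct points, and let $n_i$ be the current number of servers of type $i$. Consider the following policy, which keeps the positions distinct. A request at an occupied point is served by the server there. For any other request of type $i$, choose the type among $i-1$ and $i+1$ that has more servers, and send the nearest server of that type. If both types are empty, send a server from a most populous type.

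Put $w_i=0.9^{n_i}$, and let $w_{\max}$ and $w_{\min}$ be the extreme values. By (b), the expected cost of a request is at most $1+2w_{\max}+o(1)$. A request of type $i$ at an unoccupied point changes $h=\sum_iw_i$ by at most
\[
-\tfrac1{10}w_i+\tfrac19\min(w_{i-1},w_{i+1}).
\]
The pairs $\{i-1,i+1\}$ form a $5$-cycle, so $\sum_i\min(w_{i-1},w_{i+1})\le h-(w_{\max}-w_{\min})$. Occupied points are requested with probability $o(1)$. The expected change of $h$ in one period is thus at most
\[
\frac15\Bigl(\frac h{90}-\frac{w_{\max}-w_{\min}}9\Bigr)+o(1)\le\frac1{90}\bigl(2w_{\min}-w_{\max}\bigr)+o(1).
\]
Since $h$ is bounded and $w_{\min}\le0.9^{k/5}$, the long-run average of $\E w_{\max}$ is at most $2(0.9)^{k/5}+o(1)$. Hence $J_*\le1+4(0.9)^{k/5}+o(1)$. The theorem follows for large $N$, because $2/(1+4a)\ge2-8a$ for $a\ge0$ and $0.9^{1/5}<0.98$.
\end{proof}

\section{Computing decentralized policies}

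In this section $d$ and $p$ are rational and encoded in binary, and $k$ is part of the input. We assume $k\ge2$, since there is only one policy when $k=1$.

\begin{thm}\label{thm:poly}
For every fixed $\eps>0$, a randomized algorithm running in expected polynomial time returns a decentralized policy $\mu_d$ with
\[
\E J(\mu_d)\le(2+2\ln2+\eps)J_* .
\]
\end{thm}

\begin{thm}\label{thm:fpt}
For $0<\eps\le1$, a randomized algorithm returns a decentralized policy $\mu_d$ with
\[
\E J(\mu_d)\le(2+\eps)J_* .
\]
Its expected running time is $O(1/\eps)^k$ times a polynomial in the input length.
\end{thm}

By Lemma~\ref{lem:CL}, it suffices to find at most $k$ centers $B$ with $F(B)$ small compared with $J_*$. We use one external algorithm. For any $n\ge1$, single-swap local search \cite{Arya} finds in polynomial time at most $n$ centers of cost at most $6M_n$.

\subsection{A balanced relaxation and its rounding}

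Consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize}\quad&\sum_{u,v}p(v)\,z_{uv}\,d(u,v)\\
\text{subject to}\quad&\sum_uz_{uv}=1,\qquad0\le z_{uv}\le y_u,\qquad\sum_uy_u\le k,\\
&\sum_vp(v)\,z_{uv}=p(u).
\end{aligned}
\end{equation}
Without the last constraint, this is the usual $k$-median relaxation. Flow-balance constraints of this kind are familiar in dynamic matching \cite{AS}.

The optimal value $\Lambda$ is at most $J_*$. To see this, let $y_u$ be the probability that $X$ occupies $u$, and let $z_{uv}$ be the probability that in $X$ a request at $v$ is served from $u$. The last constraint is then \eqref{eq:balance}. Fix an optimal solution with $y_u=\max_vz_{uv}\le1$, and write $\pi_{uv}=p(v)z_{uv}$. Both marginals of $\pi$ equal $p$.

The level sets of the functions $v\mapsto z_{uv}$ give a family of at most $|\cS|^2$ \emph{stars}. A star $a$ has a center $u_a$, a set of leaves $N_a\subseteq\cS$, and a rate $r_a>0$, and
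\[
\sum_{a:\,u_a=u}r_a=y_u,\qquad\sum_{a:\,u_a=u,\ v\in N_a}r_a=z_{uv}.
\]
Fix an integer $L\ge50$. If $y(N_a)>L$, we \emph{split} $N_a$ greedily into pieces of $y$-mass at most $L$, all but the last having mass greater than $L-1$. An unsplit star is a single piece. Each piece inherits the center and the rate of its star. The first piece of each star is called \emph{leading}. The rounding is as follows.
\begin{enumerate}
\item Initially $B$ is empty and all points are \emph{alive}.
\item Each piece rings at the times of an independent Poisson process with its rate.
\item When a piece rings, the ring is \emph{accepted} if the center of the piece is alive, and the center is then added to $B$. Next, whether or not the ring was accepted, all leaves of the piece die.
\end{enumerate}
Only the first ring of each piece affects $B$, so it is enough to sample the order of the first rings. Let $\sigma_v(t)$ indicate that $v$ is alive at time $t$. The pieces containing $v$ have total rate one, so $\E\sigma_v(t)=e^{-t}$.

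This procedure is a form of Mat\'ern's hard-core thinning \cite{Matern}. It is close to the iterative rounding of Byrka et al.\ \cite{Byrka1}, and the idea of splitting large deletions comes from \cite{Byrka2}. The next lemma is where our analysis departs from theirs.

\begin{lem}\label{lem:cost}
The final set $B$ satisfies $\E F(B)\le(1+\ln2)\Lambda$.
\end{lem}

\begin{proof}
Let $D(v)$ be the distance from $v$ to the current set $B$, with $D=\diam$ while $B$ is empty. Put
\[
K=\sum_vp(v)(1-\sigma_v)D(v).
\]
Initially $K=0$, and eventually $K=F(B)$. Suppose that a piece with center $u$ rings. The terms of $K$ that belong to non-leaves do not increase. For a leaf $v$, the quantity $(1-\sigma_v)D(v)$ increases by at most
\[
\sigma_ud(u,v)+(1-\sigma_u)D(v)-(1-\sigma_v)D(v)=\sigma_u\bigl(d(u,v)-D(v)\bigr)+\sigma_vD(v).
\]
Sum over pieces, weighted by their rates. Since $\pi$ has equal marginals, we may replace $\sigma_vD(v)$ by $\sigma_uD(u)$ in the sum. The drift of $K$ is therefore at most
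\[
\sum_{u,v}\pi_{uv}\,\sigma_u\,e_{uv},\qquad\text{where }e_{uv}=d(u,v)+D(u)-D(v).
\]
As $D$ is $1$-Lipschitz, $0\le e_{uv}\le2d(u,v)$. Using the equal marginals again, $\sum\pi_{uv}e_{uv}=\Lambda$. So the drift is at most $\Lambda$, and it is also at most $2\sum\pi_{uv}\sigma_ud(u,v)$, which has expectation $2e^{-t}\Lambda$. Hence
\[
\E F(B)\le\Lambda\int_0^\infty\min(1,2e^{-t})\,dt=(1+\ln2)\Lambda.\qedhere
\]
\end{proof}

\subsection{Using at most $k$ centers}

The set $B$ may have more than $k$ points. Let $j$ be the least positive integer with
\[
M_{k-j}>2J_* ,
\]
so that $1\le j\le k$ and $M_{k-j+1}\le2J_*$. When $j$ is large, we will show that the surplus is small compared with $j$ and can be removed cheaply. When $j$ is small, we solve $k$-median almost exactly. Case distinctions of this type appear in \cite{LS,CGLSS}, and our treatment of small $j$ follows the ideas of Awasthi, Blum and Sheffet \cite{ABS}.

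Fix an optimal $k$-median solution $o_1,\dots,o_k$, and assign each point to a nearest center. Let $m_i$ and $f_i$ be the mass and the cost of cluster $i$, and put $R_i=\min_{l\ne i}d(o_i,o_l)$. Call $i$ \emph{$\eta$-isolated} if
\[
m_iR_i>J_*/j\qquad\text{and}\qquad f_i\le\eta J_*/j.
\]

\begin{lem}\label{lem:isolated}
For every $\eta>0$, at most $2j+j/\eta$ indices are not $\eta$-isolated.
\end{lem}

\begin{proof}
At most $j/\eta$ indices violate the second condition, since $\sum_if_i\le J_*$. Suppose that $2j$ indices violate the first. Join each center to its nearest other center, breaking ties by a fixed order on pairs. The resulting graph is a forest, so $j$ of the violating centers are pairwise nonadjacent. Delete them and reassign their clusters to their nearest other centers. This gives $M_{k-j}\le M_k+J_*\le2J_*$, a contradiction.
\end{proof}

\begin{lem}\label{lem:count}
The final set $B$ satisfies $\E(|B|-k)^+\le\sqrt{270Lj}+144j/L$.
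\end{lem}

\begin{proof}
We first show that the solution of \eqref{eq:lp} has little flow entering the isolated clusters. We then use this to bound the fluctuations of the number of accepted rings.

\emph{Step 1: nearly closed sets.} At least $k-10j$ indices are $\frac18$-isolated. For each such $i$, the open ball of radius $R_i/2$ about $o_i$ is disjoint from the others. Let $\Lambda_i$ be the sum of $\pi_{uv}d(u,v)$ over pairs with $v$ in this ball, so that $\sum_i\Lambda_i\le J_*$. Averaging over radii in $[R_i/4,R_i/2)$ gives a closed ball $Q_i$ about $o_i$ with
\[
\sum_{u\notin Q_i,\ v\in Q_i}\pi_{uv}\le4\Lambda_i/R_i .
\]
Since $f_i\le m_iR_i/8$, Markov's inequality gives $p(Q_i)\ge m_i/2$. The flow entering $Q_i$, divided by $p(Q_i)$, is thus at most $8j\Lambda_i/J_*$.

Put $q_v=p(v)/p(Q_i)$ for $v\in Q_i$, and $q_v=0$ outside these balls. With $\tau=18j$, we have shown that
\begin{equation}\label{eq:closed}
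\sum_i\sum_{u,v\in Q_i}z_{uv}q_v\ge k-\tau .
\end{equation}
For $u\in Q_i$, the sum $\sum_{v\in Q_i}z_{uv}q_v$ is at most $y_u$. By the balance constraint it is also at most $q_u$. Both $y$ and $q$ have total mass at most $k$, so \eqref{eq:closed} implies
\begin{equation}\label{eq:yq}
\sum_u(y_u-q_u)^+\le\tau,\qquad\sum_u(q_u-y_u)^+\le\tau .
\end{equation}

For a star $a$, put $g_a=q(N_a\cap Q_i)$ if $u_a\in Q_i$, and $g_a=0$ if $u_a$ lies in none of the balls. Then \eqref{eq:closed} says that $\sum_ar_ag_a\ge k-\tau$, while $\sum_ar_a\le k$. Since
\[
(1-y(N_a))^+\le1-g_a+\sum_{v\in N_a}(q_v-y_v)^+,
\]
we get $\sum_ar_a(1-y(N_a))^+\le2\tau$. Moreover $\sum_ar_a(1-y(N_a))=0$. It follows that
\begin{equation}\label{eq:stars}
\sum_ar_a|1-y(N_a)|\le4\tau,\qquad\sum_{a\text{ split}}r_a\,y(N_a)\le4\tau,\qquad\sum_{a\text{ split}}r_a\le2\tau .
\end{equation}

\emph{Step 2: non-leading pieces.} A split star has at most $2y(N_a)/L$ non-leading pieces. The expected number of accepted rings of a piece equals its rate. By \eqref{eq:stars}, non-leading pieces have at most $8\tau/L=144j/L$ accepted rings in expectation.

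\emph{Step 3: leading pieces.} Let $Z_t$ be the number of accepted rings of leading pieces up to time $t$, plus $\sum_vy_v\sigma_v(t)$. The first term grows at rate $\sum_uy_u\sigma_u$, and the second decreases at the same rate. So $Z$ is a martingale with $Z_0\le k$. Its jumps have absolute value at most $L$.

At any time, the absolute values of the jumps that the pieces of a star $a$ would cause sum to at most
\[
\sigma_{u_a}|1-y(N_a)|+\sum_{v\in N_a}y_v|\sigma_{u_a}-\sigma_v| .
\]
Here we use that the leading piece of a split star has $y$-mass at least one. Let $\psi_{uv}$ be the probability that $u$ and $v$ die at different times. By memorylessness, $\int_0^\infty\E|\sigma_u-\sigma_v|\,dt=\psi_{uv}$. Integrating the expected squared jumps gives
\begin{equation}\label{eq:var}
\E(Z_\infty-Z_0)^2\le L\Bigl(4\tau+\sum_{u,v}\omega_{uv}\psi_{uv}\Bigr),\qquad\text{where }\omega_{uv}=z_{uv}y_v .
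\end{equation}

Put $\omega'_{uv}=q_uq_v$ if $u$ and $v$ lie in the same $Q_i$, and $\omega'_{uv}=0$ otherwise. Both $\omega$ and $\omega'$ have total mass at most $k$. For $u,v\in Q_i$,
\[
\min(\omega_{uv},\omega'_{uv})\ge z_{uv}q_v-z_{uv}(q_v-y_v)^+-(y_u-q_u)^+q_v .
\]
By \eqref{eq:closed} and \eqref{eq:yq}, these minima sum to at least $k-3\tau$. Hence $\sum(\omega_{uv}-\omega'_{uv})^+\le3\tau$.

Let $\kappa_{uv}$ be the total rate of the pieces containing both $u$ and $v$. Then
\[
\psi_{uv}=\frac{2-2\kappa_{uv}}{2-\kappa_{uv}}\le2(1-\kappa_{uv}).
\]
Using $g_a^2\ge2g_a-1$ and \eqref{eq:stars},
\[
\sum_{u,v}\omega'_{uv}\kappa_{uv}\ge\sum_{a\text{ unsplit}}r_ag_a^2\ge\sum_ar_a(2g_a-1)-2\tau\ge k-4\tau .
\]
Thus $\sum\omega'_{uv}\psi_{uv}\le8\tau$, and so $\sum\omega_{uv}\psi_{uv}\le11\tau$. The right side of \eqref{eq:var} is therefore at most $15L\tau=270Lj$. Finally, $|B|$ is at most $Z_\infty$ plus the number of rings counted in Step 2.
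\end{proof}

The next lemma uses the reassignment argument of Jain and Vazirani \cite{JV}.

\begin{lem}\label{lem:trim}
Given $j$ and a set $B$ with $|B|=k+t$, $t\ge1$, one can delete $t$ points in polynomial time while increasing $F$ by at most $24J_*t/j$.
\end{lem}

\begin{proof}
Compute $O$ with $|O|\le k-j+1$ and $F(O)\le6M_{k-j+1}\le12J_*$. For each point of $O$, mark a nearest point of $B$. Every $v$ is then within $d(v,B)+2d(v,O)$ of a marked point.

Assign each $v$ to a nearest point of $B$, and charge that point $2p(v)d(v,O)$. At least $t+j-1\ge\max(t,j)$ points are unmarked. Delete the $t$ unmarked points with the least charges. The increase in $F$ is at most the sum of their charges, which is at most $2F(O)t/j$.
\end{proof}

\begin{lem}\label{lem:small}
Given $j$ and $0<\eta\le1/50$, one can find at most $k$ centers of cost at most $(1+36\eta)M_k$ in time $|\cS|^{O(j/\eta)}$ times a polynomial.
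\end{lem}

\begin{proof}
Compute $C$ with $|C|\le k$ and $F(C)\le6J_*$. Call $i$ \emph{matched} if it is $\eta$-isolated and $d(o_i,C)\le2\eta R_i$. If $i$ is $\eta$-isolated but not matched, then cluster $i$ contributes at least $2\eta m_iR_i-f_i>\eta J_*/j$ to $F(C)$. With Lemma~\ref{lem:isolated}, this shows that at most $2j+7j/\eta\le8j/\eta$ indices are unmatched.

For matched $i$, let $b_i$ be a point of $C$ nearest to $o_i$. These points are distinct. For unmatched $i$, put $b_i=o_i$. We enumerate all possibilities for the unmatched centers and for the points of $C$ that are not used, and return the best outcome. It suffices to consider the correct guess.

We have $|d(b_i,b_l)-d(o_i,o_l)|\le4\eta\,d(o_i,o_l)$. So $R_i'=\min_{l\ne i}d(b_i,b_l)$ lies between $0.92R_i$ and $1.08R_i$. For matched $i$, let $Q_i'$ be the closed ball of radius $R_i'/4$ about $b_i$. This ball is contained in cluster $i$, and every point outside it is at distance at least $R_i/6$ from $o_i$.

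Replace each matched $b_i$ by the point $b$ that minimizes $\sum_{s\in Q_i'}p(s)d(s,b)$ subject to $d(b,b_i)\le3\eta R_i'$. The point $o_i$ is a candidate, so the cost of $Q_i'$ is no greater than in the optimal solution. Also $d(b,o_i)\le6\eta R_i$, so each other point $s$ of cluster $i$ has $d(s,b)\le(1+36\eta)d(s,o_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Solve \eqref{eq:lp} and round it to a set $B$. If $|B|>k$, run the procedure of Lemma~\ref{lem:trim} with every possible value of $j$. Also run the procedure of Lemma~\ref{lem:small} with $\eta=1/L$ and every possible value $j<L^3$. Among the resulting sets of at most $k$ centers, choose one of least cost and call it $\widehat B$.

If the true value of $j$ is less than $L^3$, then $F(\widehat B)\le(1+36/L)J_*$. Otherwise, Lemmas~\ref{lem:cost}, \ref{lem:count} and~\ref{lem:trim} give
\[
\E F(\widehat B)\le\Bigl(1+\ln2+24\sqrt{270L/j}+\frac{24\cdot144}{L}\Bigr)J_*\le\Bigl(1+\ln2+\frac{4000}L\Bigr)J_* .
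\]
Take $L=\max(50,\lceil8000/\eps\rceil)$ and apply Lemma~\ref{lem:CL}. The expected running time is $|\cS|^{O(L^4)}$ times a polynomial.
\end{proof}

\subsection{A factor of $2+\eps$ for small fleets}

The second algorithm samples points in proportion to their distance from a rough solution, as in \cite{AV}. The analysis uses the fact that the waiting times along a server's path telescope, which is also used in \cite{KLNP}.

Compute $C$ with $|C|\le k$ and $F(C)\le6J_*$, and put
\[
\lambda=\frac{12k}{\eps},\qquad T(s)=\frac{\lambda\,d(s,C)}{F(C)} .
\]
Form a set $P$ by including each $s$ independently with probability $\min(1,p(s)T(s))$. Then $\E|P|\le\lambda$. By exhaustive search, find the best set $\widehat B\subseteq C\cup P$ of at most $k$ centers.

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
The number of subsets examined is at most $\eps^{-k}(1+\eps)^{k+|P|}$. Its expectation is at most $\eps^{-k}e^{\eps(k+\lambda)}\le(e^{13}/\eps)^k$.

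To bound the cost, run $\mu_*$ on requests $s_1,s_2,\dots$. Attach to them the arrival times $t_1<t_2<\cdots$ of an independent Poisson process of rate one. Let $P_n$ be the set of points $s$ requested during $[t_n-T(s),t_n)$. Seen backwards from $t_n$, the earlier requests are the first $n-1$ points of a marked Poisson process. Since $1-e^{-a}\le\min(1,a)$, we can couple $P_n$ with $P$ so that $P_n\subseteq P$.

Just before request $n$, call a server at $s$ \emph{fresh} if it has already served a request and its last request arrived at or after time $t_n-T(s)$. Let $B_n$ consist of the positions of the fresh servers, together with a nearest point of $C$ for each other server. Then $B_n\subseteq C\cup P_n$ and $|B_n|\le k$, and $B_n$ is independent of $s_n$. Hence
\[
\E F(\widehat B)\le\E F(B_n)=\E\,d(s_n,B_n).
\]

Suppose that request $n$ is served from $u_n$. If the server is fresh, then $d(s_n,B_n)\le d(u_n,s_n)$. Otherwise $d(s_n,B_n)\le d(u_n,s_n)+d(u_n,C)$. In the latter case, either this is the server's first move, or the time $a_n$ since its previous move exceeds $T(u_n)$. The second alternative means that $d(u_n,C)<a_nF(C)/\lambda$.

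Among the first $N$ requests there are at most $k$ first moves, and the times $a_n$ sum to at most $kt_N$. Since $\E t_N=N$,
\[
N\,\E F(\widehat B)\le\E\sum_{n\le N}d(u_n,s_n)+\frac{kNF(C)}\lambda+k\diam .
\]
Divide by $N$ and let $N\to\infty$ to obtain $\E F(\widehat B)\le(1+\eps/2)J_*$. Lemma~\ref{lem:CL} completes the proof.
\end{proof}

\section{Conclusion}

For IID requests on finite metric spaces, the worst-case ratio between the best decentralized policy and the optimal policy is below two by an amount between $e^{-O(k\log k)}$ and $e^{-\Omega(k)}$. Randomized algorithms attain an expected ratio of $2+\eps$ in time single-exponential in $k$, and $2+2\ln2+\eps$ in polynomial time.

Two gaps remain. We do not know whether the factor $\log k$ in the exponent is needed. We also do not know whether the ratio $2+\eps$ can be reached in polynomial time when $k$ is part of the input.

\end{document}
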